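# Superfast Newton iterations and nearly linear bit complexity for Riccati equations with an irreducible diagonal plus low-rank M-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $XCX-XE-AX+B=0$ when its coefficients form an irreducible M-matrix of order $N$, equal to a positive diagonal matrix plus a matrix of fixed rank. The Riccati equation of transport theory is the main example. We show that the generators of each Newton iterate can be updated exactly in $O(N\log^2N)$ arithmetic operations (ops), instead of $O(N^2)$.

We then bound the cost of the whole solution, including the critical case. A scaled Newton iteration for the sign function yields generators that determine every entry of the minimal nonnegative solution with relative error $\varepsilon$. It needs $O(N\log^3N+N\log N\log\log(\kappa/\varepsilon))$ ops, where $\kappa$ measures only the range of the input entries. If the data are fractions of $b$-bit integers and $\varepsilon=2^{-b}$, it can be carried out in $\widetilde O(Nb)$ bit operations. For $b\ge\log N$ this is optimal up to logarithmic factors.

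**Key words.** nonsymmetric algebraic Riccati equation, Newton's iteration, matrix sign function, Cauchy matrix, M-matrix, bit complexity

**AMS subject classifications.** 15A24, 65F05, 65H10, 68Q25

## 1. Introduction.

We study the nonsymmetric algebraic Riccati equation

$$\mathcal R(X):=XCX-XE-AX+B=0,\qquad X\in\mathbb R^{m\times n},\tag{1.1}$$

whose coefficients form an M-matrix of order $N=m+n$ of the type

$$M=\begin{bmatrix}E&-C\\-B&A\end{bmatrix}=\Lambda-UV^T,\quad \Lambda=\begin{bmatrix}D&0\\0&\Delta\end{bmatrix},\quad U=\begin{bmatrix}U_1\\U_2\end{bmatrix},\quad V=\begin{bmatrix}V_1\\V_2\end{bmatrix}.\tag{1.2}$$

Here $D=\operatorname{diag}(d_j)$ and $\Delta=\operatorname{diag}(\delta_i)$ have positive diagonals, and $U,V$ are real with $r\le N$ columns. In transport theory [14] one has $m=n$, $r=1$, $U_1=V_2=q$, $U_2=V_1=e=(1,\dots,1)^T$, and

$$q_i=\frac{c_i}{2\omega_i},\qquad\delta_i=\frac1{c\omega_i(1+\alpha)},\qquad d_i=\frac1{c\omega_i(1-\alpha)},\tag{1.3}$$

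where $0<c\le1$, $0\le\alpha<1$, $0<\omega_i<1$, and the weights $c_i>0$ have sum 1. In this case $M$ is irreducible.

We seek the minimal nonnegative solution $X$. It is determined by $Nr$ numbers, its *generators* $P$ and $Q$, because (1.1) is equivalent to

$$\Delta X+XD=PQ^T,\qquad P=U_2+XU_1,\quad Q=V_1+X^TV_2.\tag{1.4}$$

For $r=1$, D. A. Bini, B. Iannazzo and F. Poloni [1] performed a Newton step in $O(n^2)$ ops. They proved that L.-Z. Lu's iteration [16] produces the generators of the Newton iterates, and they restored quadratic convergence in the critical case $(c,\alpha)=(1,0)$ by a shift. They asked whether the step can be made subquadratic.

Cyclic reduction and doubling were later brought to $O(n^2)$ ops per step [2]. V. Mehrmann and H. Xu [17] obtained the solution in $O(n^2)$ ops from a secular equation, and more recent Newton-type methods are discussed in [15]. Low-rank doubling algorithms [12, 24] take $O(N)$ ops per step for factors of fixed width, but the width grows with the required accuracy. To our knowledge, no published method has been shown to have bit cost nearly linear both in the order and in the number of digits.

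We first answer the question of [1]. When $M$ is nonsingular or irreducible, an exact Newton step costs $O(r^2N\log N\,(r+\log N))$ ops. For (1.3) this is $O(n\log^2n)$.

A cheap step does not bound the total cost, since Newton's method slows down near the critical case. Our main result, Theorem 7.1, bounds this cost for every irreducible $M$ of the form (1.2), singular or not. Let $\kappa$ bound the range of the data, as specified in Section 2. Generators giving entrywise relative error $\varepsilon$ can be computed in

$$O\big(r^2N\log N\,(r+\log^2N)+N\log N\log\log(\kappa/\varepsilon)\big)\ \text{ops}$$

or, for fractions with numerators and denominators bounded by $\kappa$, in

$$\widetilde O\big(r^2N(\log(1/\varepsilon)+r\log\kappa)\big)\ \text{bit operations}.$$

Neither bound depends on the distance from the critical case. If the parameters in (1.3) are fractions of $b$-bit integers, then $b$ correct bits cost $\widetilde O(nb)$ bit operations. Lower bounds show that neither the factor $Nb$ nor the term $\log\log(\kappa/\varepsilon)$ can be avoided in the class (1.2).

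Several ingredients are known. The sign function method is due to J. D. Roberts [22] and was applied to M-matrix equations in [11]. Scalings fixed in advance from spectral bounds appear in [4], and the sign iteration modulo a polynomial in [5]. The displacement structure of iterations for (1.3) was exploited in [2]. Further sources are named where they are used. The bounds rest on three facts proved below: a diagonal perturbation changes $X$ by an amount controlled by the range of the data alone; the perturbed sign iteration needs a doubly logarithmic number of steps; and all its iterates can be inverted recursively without pivoting, with a controlled loss of precision.

Section 2 fixes the notation, and Section 3 treats the exact Newton step. Section 4 concerns structured inversion. Sections 5 and 6 remove the singularity and analyze the scaled iteration. Section 7 proves the main theorem, Section 8 gives the lower bounds, and Section 9 lists what is left open.

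## 2. Preliminaries.

Inequalities and errors for matrices are entrywise unless a norm is displayed. Logarithms are in base 2. The vector $e$ has all entries 1, and $J=\operatorname{diag}(I_n,-I_m)$.

An *op* is an exact arithmetic operation or a comparison, with roots of unity available for the FFT. For polynomials of degree $O(N)$, products, remainders and reciprocal series cost $O(N\log N)$ ops. Modular inversion, evaluation at $N$ points, and summation of $N$ simple fractions cost $O(N\log^2N)$ ops [7]. In bit counts, $\widetilde O$ hides a fixed power of the logarithm of its argument.

We let $\kappa\ge2$ be a known number such that

- the entries of $\Lambda,U,V$ have modulus at most $\kappa$;
- the diagonal entries of $\Lambda$ and the nonzero off-diagonal entries of $M$ have modulus at least $1/\kappa$.

For bit counts we also require the entries of $\Lambda,U,V$ to be fractions with numerators and denominators of modulus at most $\kappa$. Fractions of $b$-bit integers allow $\log\kappa=O(rb)$, and $\log\kappa=O(b)$ if $U,V\ge0$.

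The following facts are proved in [9, 10].

**Lemma 2.1.** *Let $M$ be a nonsingular or an irreducible singular M-matrix.*

1. *Equation (1.1) has a minimal nonnegative solution $X$. The matrices $E-CX$ and $A-XC$ are M-matrices, and they are nonsingular if $M$ is.*
2. *Newton's iteration*

$$X_0=0,\quad X_{k+1}=X_k+Z_k,\quad (A-X_kC)Z_k+Z_k(E-CX_k)=\mathcal R(X_k)\tag{2.1}$$

*has a nonsingular Sylvester operator at every step and converges monotonically to $X$.*

## 3. Newton's method.

We solve (2.1) with the Cayley–Hamilton theorem, in the manner of A. Jameson [13]. This requires fast polynomial calculus for diagonal plus low-rank matrices.

**Lemma 3.1.** *Let $\mathcal A=\Lambda_0-U_0V_0^T$ have order at most $N$, with $\Lambda_0=\operatorname{diag}(\lambda_i)$. Let $U_0,V_0,Y,Y'$ have $r$ columns, and let $\Pi(z)=\sum_{j<N}\Pi_jz^j$ be an $r\times r$ matrix polynomial. Then*

$$\det(zI-\mathcal A),\qquad Y'^T\operatorname{adj}(zI-\mathcal A)Y,\qquad\sum_j\mathcal A^jY\Pi_j$$

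*can be computed in $O(r^2N\log N\,(r+\log N))$ ops.*

*Proof.* We use series in $z^{-1}$, truncated after the term $z^{-N}$. Each entry of $Y'^T(zI-\Lambda_0)^{-1}Y$ is a sum of simple fractions, so its expansion costs $O(N\log^2N)$ ops. The same holds with $V_0$ in place of $Y'$ or $U_0$ in place of $Y$.

The series $F=I+V_0^T(zI-\Lambda_0)^{-1}U_0$ has constant term $I$. Gaussian elimination therefore gives $\det F$ and $F^{-1}$ with $O(r^3)$ operations on series. We have $\det(zI-\mathcal A)=\det(zI-\Lambda_0)\det F$, and the Sherman–Morrison–Woodbury formula gives

$$(zI-\mathcal A)^{-1}Y=(zI-\Lambda_0)^{-1}(Y-U_0\Theta),\qquad\Theta=F^{-1}V_0^T(zI-\Lambda_0)^{-1}Y.$$

These identities yield the first two items.

The third item is the coefficient of $z^{-1}$ in $(zI-\mathcal A)^{-1}Y\Pi(z)$. For a series $G$ with polynomial part $G_+$, the coefficient of $z^{-1}$ in $G(z)/(z-\lambda)$ is $G_+(\lambda)$. So row $i$ of the result is $Y_{i,:}\Pi(\lambda_i)-(U_0)_{i,:}(\Theta\Pi)_+(\lambda_i)$. This takes $O(r^2)$ multipoint evaluations. □

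Put $P_k=U_2+X_kU_1$ and $Q_k=V_1+X_k^TV_2$ for $k\ge0$, and $P_{-1}=0$, $Q_{-1}=0$.

**Theorem 3.2.** *Let $M$ in (1.2) be nonsingular or irreducible. Then*

$$\Delta X_k+X_kD=P_kQ_k^T-(P_k-P_{k-1})(Q_k-Q_{k-1})^T,\tag{3.1}$$

*and $P_{k+1},Q_{k+1}$ can be computed exactly from $P_k,Q_k,P_{k-1},Q_{k-1}$ in $O(r^2N\log N\,(r+\log N))$ ops.*

*Proof.* Let $Y=P_k-P_{k-1}$ and $Y'=Q_k-Q_{k-1}$. Since $\mathcal R(X_0)=U_2V_1^T$ and $\mathcal R(X_k)=Z_{k-1}CZ_{k-1}$ for $k\ge1$, we have $\mathcal R(X_k)=YY'^T$. This is (3.1). The Newton step reads

$$\mathcal AZ_k+Z_k\mathcal E=YY'^T,\qquad\mathcal A=\Delta-P_kV_2^T,\quad\mathcal E=D-U_1Q_k^T.$$

The Sylvester operator is nonsingular, so $f=\det(zI-\mathcal A)$ and $g=\det(zI+\mathcal E)$ are coprime. Let $h=g^{-1}\bmod f$ and $\Phi(z)=\sum_j\Phi_jz^j=h(z)\operatorname{adj}(zI+\mathcal E)$. As $\Phi(z)(zI+\mathcal E)=hgI$, the matrix $Z=\sum_j\mathcal A^jYY'^T\Phi_j$ satisfies

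$$\mathcal AZ+Z\mathcal E=(hg)(\mathcal A)YY'^T=YY'^T.$$

Hence $Z=Z_k$, and

$$P_{k+1}-P_k=Z_kU_1=\sum_j\mathcal A^jY\Pi_j,\qquad\Pi=h\,Y'^T\operatorname{adj}(zI+\mathcal E)U_1\bmod f.$$

Apply Lemma 3.1 to $-\mathcal E$ and to $\mathcal A$. The transposed equation gives $Q_{k+1}-Q_k=Z_k^TV_2$ in the same way. □

For (1.3), the pairs $(P_k,Q_k)$ are Lu's iterates [1, Theorem 5.1]. Theorem 3.2 also covers the shifted equation of [1, Section 6] when the shift lies in $(0,\min_j d_j)$, since its matrix is again irreducible and of the form (1.2) with $r=1$.

## 4. Recursive inversion of Trummer-like matrices.

Fix distinct real nodes $x_i$ and put $\Xi=\operatorname{diag}(x_i)$. A triple $(G,W,g)$, with $G,W\in\mathbb R^{N\times s}$, *represents* a matrix $K$ if

$$\Xi K-K\Xi=GW^T,\qquad Ke=g.$$

We call $s$ its length. A triple represents a matrix, necessarily unique, exactly when $GW^T$ has zero diagonal. In that case $(-K^{-1}G,\,K^{-T}W,\,K^{-1}e)$ represents $K^{-1}$, if $K$ is nonsingular.

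Let $\mathcal C$ have zero diagonal and off-diagonal entries $1/(x_i-x_j)$. Then

$$K=K_0+\operatorname{diag}(g-K_0e),\qquad K_0=\sum_{l=1}^s\operatorname{diag}(G_{:,l})\,\mathcal C\operatorname{diag}(W_{:,l}).\tag{4.1}$$

Thus $K$, $K^T$ or any of their blocks can be applied to a vector with $O(s)$ products by $\mathcal C$. Each such product costs $O(N\log^2N)$ ops [8].

The bit cost of that algorithm is quadratic in $N$ [21]. We avoid this by combining multipole expansions with fast polynomial arithmetic, an idea from [20]. As in [18], degrees are kept proportional to the precision.

**Lemma 4.1.** *Let $p\ge\log(2N)$, and let the nodes and the entries of $y$ be fractions of $O(p)$-bit integers. Then $\mathcal Cy$ can be computed with error $2^{-p}$ in $\widetilde O(Np)$ bit operations.*

*Proof.* We first compute sums of the form

$$\sum_j\frac{y_j}{1-u_it_j},\qquad|u_i|\le\tfrac12,\quad|t_j|\le1,\quad|y_j|\le2^{O(p)},\tag{4.2}$$

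with $N'\le N$ points $u_i,t_j$ in all. We claim that error $2^{-Cp}$, for any constant $C$, costs $\widetilde O(N'p)$ bit operations.

Split the $t_j$ into $\lceil N'/p\rceil$ groups of size at most $p$. For each group, write $\sum y_j/(1-t_jz)=f_1(z)/f_2(z)$ with $f_2=\prod(1-t_jz)$, adding the fractions along a binary tree.

- If $N'\le p$, evaluate $f_1$ and $f_2$ at the $u_i$ by a remainder tree, and divide. Here $f_2(u_i)\ge2^{-p}$.
- If $N'>p$, expand each $f_1/f_2$ up to degree $d=O(p)$, using Newton's iteration for $1/f_2$. Add the expansions, and evaluate the sum at the $u_i$ in groups of size at most $p$. The truncation error is at most $2^{-d}\sum|y_j|$.

Apart from the final divisions, these procedures use polynomial additions, multiplications, truncations and reversals, nested to depth $O(\log^2p)$. We count the sum over the groups as one operation.

In exact arithmetic every polynomial that occurs has coefficient 1-norm $2^{O(p)}$. This is clear for products of at most $p$ linear factors with coefficients bounded by 1. The reciprocal series are majorized by $(1-z)^{-p}$ and truncated at degree $O(p)$. Each remainder in a tree is the remainder of the original polynomial by one such product, so it obeys the same kind of bound.

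Consequently each operation amplifies errors smaller than 1 by at most $2^{O(p)}$, and $O(p\log^2p)$ fractional bits suffice. A product in degree $d'$ then costs $\widetilde O(d'p)$ bit operations by Kronecker substitution. This proves the claim.

Now sort the nodes, split them into halves, and treat the two diagonal blocks of $\mathcal C$ recursively. An off-diagonal block has entries $\pm1/(a_i+b_j)$, where $a_i,b_j>0$ are distances from the midpoint of the gap between the halves.

Sort the $a_i$ and $b_j$ together, and split this list into halves at a median element $h$. Pairs lying in the same half are again treated recursively. The other pairs form two blocks, on which

$$\frac1{a_i+b_j}=\begin{cases}\dfrac1{a_i+h}\Big(1-\dfrac h{a_i+h}\cdot\dfrac{h-b_j}h\Big)^{-1},&b_j\le h\le a_i,\\[3mm]\Big(1-\dfrac{h-a_i}{2h}\cdot\dfrac{2h}{b_j+h}\Big)^{-1}\dfrac1{b_j+h},&a_i\le h\le b_j.\end{cases}$$

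Both are of the form (4.2), up to diagonal factors of size $2^{O(p)}$. Each node takes part in $O(\log^2N)$ blocks, and the lemma follows. □

Given weights $\tau_i>0$, let $\langle y,y'\rangle=\sum\tau_iy_i\overline{y_i'}$, and let $\|\cdot\|$ denote the associated vector and operator norms. With $\vartheta=\max\sqrt{\tau_i/\tau_j}$ we have

$$\vartheta^{-1}\max|K_{ij}|\le\|K\|\le N\vartheta\max|K_{ij}|.\tag{4.3}$$

Call a real matrix $K$ *$a$-accretive*, where $a>0$, if

$$\langle Ky,y\rangle\ge a(\|y\|^2+\|Ky\|^2)\quad\text{for all real }y.$$

This implies $a\le1/2$ and $\|K\|,\|K^{-1}\|\le1/a$.

The property passes, with the same $a$, to a leading block $K_{11}$ and to its Schur complement. To see this, test it on vectors $y$ with $y_2=0$ and with $(Ky)_1=0$, respectively. Also, if $\|F\|\le a/4$, then $K+F$ is $a/2$-accretive, because $(a-\|F\|)/(1+\|F\|)^2\ge a/2$.

The recursion below is that of Morf and Bitmead–Anderson; see [19, Chapter 5]. Its error analysis follows the pattern of logarithmic stability in [6].

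**Lemma 4.2.** *Let $K$ be $a$-accretive and represented by a triple of length $s$.*

1. *The triple of $K^{-1}$ can be computed in $O(s^2N\log^3N)$ ops.*
2. *Suppose that $2Ns$, $1/a$, $\vartheta$ and the moduli of the entries of the triple are at most $2^\beta$, and that the nodes are fractions of $O(\beta)$-bit integers. Given the triple with error $2^{-p-C\beta}$, for a suitable constant $C$, one can compute the triple of $K^{-1}$ with error $2^{-p}$ in $\widetilde O(s^2N(p+\beta))$ bit operations.*

*The weights need not be known.*

*Proof.* Partition $K$ into halves. The block $K_{11}$ is represented by $(G_1,W_1,K_{11}e)$. Direct substitution shows that $K'=K_{22}-K_{21}K_{11}^{-1}K_{12}$ is represented by

$$\big(G_2-K_{21}K_{11}^{-1}G_1,\ \ W_2-K_{12}^TK_{11}^{-T}W_1,\ \ K_{22}e-K_{21}K_{11}^{-1}K_{12}e\big).\tag{4.4}$$

Invert $K_{11}$ recursively, form (4.4), and invert $K'$ recursively. Then obtain the triple of $K^{-1}$ from

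$$K^{-1}=\begin{bmatrix}I&-K_{11}^{-1}K_{12}\\0&I\end{bmatrix}\begin{bmatrix}K_{11}^{-1}&0\\0&K'^{-1}\end{bmatrix}\begin{bmatrix}I&0\\-K_{21}K_{11}^{-1}&I\end{bmatrix}.\tag{4.5}$$

Besides the two recursive calls, this takes $O(s^2)$ products by matrices of type $\mathcal C$. Part 1 follows.

For part 2, an approximate triple need not represent any matrix, so each call begins with a *repair*. Round its input to a dyadic triple $(\hat G,\hat W,\hat g)$. Append to $\hat G$ the exactly computed column $-\operatorname{diag}(\hat G\hat W^T)$, and append $e$ to $\hat W$. The new triple represents a matrix $\hat K$ exactly. The call applies the recursion to $\hat K$ and discards the two additional columns of the result.

We maintain two properties at depth $\ell\le\lceil\log N\rceil$: the repaired matrix is $2^{-\ell-1}a$-accretive, and its triple has entries of size $2^{O((\ell+1)\beta)}$. The first property bounds all matrices in (4.5) by $2^{O(\beta)}$, with a constant independent of $\ell$. By (4.4), the generators thus grow by a factor $2^{O(\beta)}$ per level, which preserves the second property.

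Suppose that a call at depth $\ell$ receives the triple of a matrix $K$ with error $\epsilon'$, and must return error $2^{-p'}$. By (4.1), $\|\hat K-K\|\le2^{O((\ell+1)\beta)}\epsilon'$. The appended column of $\hat G$ obeys a bound of the same form, because $GW^T$ has zero diagonal. Hence $\epsilon'=2^{-p'-O((\ell+1)\beta)}$ suffices to lose at most a factor 2 in accretivity, which preserves the first property. Since $\hat K^{-1}-K^{-1}=\hat K^{-1}(K-\hat K)K^{-1}$, it also suffices to change the required output by at most $2^{-p'-1}$. This requirement on the input does not depend on the deeper calls.

After the repair the data are exact. Formulas (4.4) and (4.5), evaluated through (4.1), consist of a bounded number of stages, each amplifying errors by at most $2^{O((\ell+1)\beta)}$. So it is enough to request $p'+O((\ell+1)\beta)$ bits from the second recursive call, and $O((\ell+1)\beta)$ further bits from the first.

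Summing over the levels, no precision exceeds $O(p+\beta\log^2N)$, and no triple has length above $s+\lceil\log N\rceil+1$. Lemma 4.1 now gives the stated cost. □

## 5. Removing the singularity.

From now on $M$ is irreducible. Put

$$\sigma=6N\kappa^2,\qquad\mu=\frac1{\sigma\kappa},\qquad\xi=\mu^{2r}.$$

Let $0<\eta\le1$, and let $\Omega=\operatorname{diag}(\Omega_1,\Omega_2)$ be diagonal with entries in $[\eta,2\eta]$. Then $\widetilde M=M+\Omega$ is a nonsingular M-matrix with entries of modulus at most $\sigma/2$. Denote its minimal solution by $\widetilde X$.

The graph of $M$ has an arc $i\to j$ when $i\ne j$ and $M_{ij}\ne0$. Let $v,w>0$ be Perron vectors of $M$, so that $Mv=\rho v$ and $w^TM=\rho w^T$ with $\rho\ge0$.

**Lemma 5.1.** *The graph of $M$ has diameter at most $2r$. All ratios $v_i/v_j$ and $w_i/w_j$ are at least $\xi$.*

*Proof.* Take a shortest path $i_0\to\dots\to i_\ell$. The rows $i_0,i_2,\dots$ and the columns $i_1,i_3,\dots$ contain a nonsingular triangular submatrix of $M$ of order $\lfloor(\ell+1)/2\rfloor$. It avoids the diagonal of $M$, so it is a submatrix of $-UV^T$. Hence $\ell\le2r$.

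Along an arc $i\to j$, the inequality $Mv\ge0$ gives $\sigma v_i\ge v_j/\kappa$, that is, $v_i\ge\mu v_j$. This proves the bound for $v$. The argument for $w$ is the same. □

Square-root perturbation bounds for general strongly connected monotone polynomial systems are given in [23], with constants exponential in the number of unknowns. We need an exponent that depends on $r$ only.

**Lemma 5.2.** *For all $i,j$,*

$$\xi\le\widetilde X_{ij}\le X_{ij}\le\xi^{-1},\qquad X_{ij}-\widetilde X_{ij}\le\xi^{-5}\sqrt\eta.$$

*Proof.* Put $A'=\frac\sigma2I-A\ge0$ and $E'=\frac\sigma2I-E\ge0$. The solutions of (1.1) are the fixed points of

$$\mathcal F(Y)=\sigma^{-1}(B+A'Y+YE'+YCY).$$

This map is monotone on nonnegative matrices, so $X=\lim\mathcal F^k(0)$. The map for $\widetilde M$ has smaller nonnegative coefficients, whence $\widetilde X\le X$.

Partition $v$ as $M$. If $Y\ge0$ and $Yv_1\le v_2$, then $Mv\ge0$ gives

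$$\sigma\mathcal F(Y)v_1\le(Bv_1+A'v_2)+Y(E'v_1+Cv_2)\le\tfrac\sigma2v_2+\tfrac\sigma2Yv_1\le\sigma v_2.$$

Thus $Xv_1\le v_2$, and $X_{ij}\le\xi^{-1}$ by Lemma 5.1.

Call the indices of $A$ *row vertices* and those of $E$ *column vertices*. We show by induction that a path of length $\ell$ from a row vertex $i$ to a column vertex $j$ forces $\widetilde X_{ij}\ge\mu^\ell$. For $\ell=1$, use the term $B$ of the fixed-point equation. If the path has an arc from a column vertex to a row vertex, split it there and use the quadratic term. Otherwise its first arc belongs to $A$ or its last arc belongs to $E$, and we use the corresponding linear term. Lemma 5.1 now gives $\widetilde X_{ij}\ge\xi$.

Let $Z=X-\widetilde X\ge0$, with largest entry $\zeta$. Subtracting the fixed-point equations yields

$$\sigma Z\ge A'Z+ZE'+XCZ+ZC\widetilde X.$$

Take a shortest path between row vertices $i$ and $k$. Each arc $i'\to i''$ between row vertices gives $Z_{i'j}\ge\mu Z_{i''j}$. If the path visits column vertices, let $l\to k'$ be its last arc from a column vertex to a row vertex. Then

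$$Z_{ij}\ge\sigma^{-1}X_{il}C_{lk'}Z_{k'j}\ge\xi\mu Z_{k'j},$$

and the rest of the path stays among row vertices. In both cases $Z_{ij}\ge\xi^2Z_{kj}$. The terms $ZE'$ and $ZC\widetilde X$ give $Z_{ij}\ge\xi^2Z_{il}$ symmetrically. So every entry of $Z$ is at least $\xi^4\zeta$. Since $C\ne0$, we get $ZCZ\ge\kappa^{-1}\xi^8\zeta^2ee^T$.

Expanding $\mathcal R(X-Z)$ gives

$$(A-XC)Z+Z(E-CX)+ZCZ=\widetilde X\Omega_1+\Omega_2\widetilde X\le4\eta\xi^{-1}ee^T.$$

Multiply by a nonnegative left Perron vector of $A-XC$ and a nonnegative right Perron vector of $E-CX$. By Lemma 2.1 the first two terms contribute nonnegative amounts. Hence $\zeta^2\le4\kappa\xi^{-9}\eta\le\xi^{-10}\eta$. □

## 6. The scaled iteration.

Let $0<\varepsilon\le1/2$, and let $L$ be the least power of two with $2^L\ge\varepsilon^{-2}\xi^{-20}$. Thus $L=O(\log(1/\varepsilon)+r\log(N\kappa))$. Choose

$$\eta=2^{-L},\qquad\Omega_{ii}=\eta(1+\pi_i/N),\qquad\Xi=J(\Lambda+\Omega),\qquad H=J\widetilde M=\Xi-JUV^T,\tag{6.1}$$

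where the permutation $\pi$ ranks the diagonal entries of $\Lambda$ in nondecreasing order. The diagonal entries of $\Xi$ are then distinct.

We use the weights $\tau_i=w_i/v_i$, which enter only the analysis. By Lemma 5.1 and (4.3), $\vartheta\le\xi^{-1}$ and $\|H\|\le\xi^{-2}\le\eta^{-1}$. Put $\theta=\pi/2-\pi/(2N)$, and let $\Sigma$ be the closed sector $|\arg z|\le\theta$. Let

$$\Gamma=\{z\in\Sigma:\ \eta/2\le|z|\le2/\eta\}.$$

The sector bound in the next proof is the classical cycle argument for Markov generators.

**Lemma 6.1.** *For every complex unit vector $y$ we have $\langle\widetilde My,y\rangle\in\eta+\Sigma$. The eigenvalues of $H$ are interior to $\Gamma\cup(-\Gamma)$. If $f$ is holomorphic near this set, then*

$$\|f(H)\|\le8\eta^{-2}\max_{\Gamma\cup(-\Gamma)}|f|.$$

*Proof.* The Z-matrix $\mathcal L=\operatorname{diag}(w)(M-\rho I)\operatorname{diag}(v)$ has zero row and column sums. Its off-diagonal entries, with sign changed, form a circulation. Decomposing this into cycles writes $\mathcal L$ as a nonnegative combination of matrices $I-\Pi$, where $\Pi$ permutes $k\le N$ indices cyclically.

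Such a matrix is normal, and its eigenvalues $1-\exp(2\pi\mathrm ij/k)$ lie in $\Sigma$. So $y'^*\mathcal Ly'\in\Sigma$ for all $y'$. Taking $y'=\operatorname{diag}(v)^{-1}y$ gives $\langle(M-\rho I)y,y\rangle\in\Sigma$, and the first claim follows.

Let $z$ not be interior to $\Gamma\cup(-\Gamma)$. We show that $\|(H-zI)y\|\ge\eta/2$. This is clear if $|z|\ge2/\eta$. Otherwise we use

$$\|(H-zI)y\|=\|(\widetilde M-zJ)y\|\ge|\langle\widetilde My,y\rangle-tz|,\qquad t=\langle Jy,y\rangle\in[-1,1].$$

If $|z|\le\eta/2$, compare real parts. In the remaining case $tz$ is not interior to $\Sigma$, so its distance from $\eta+\Sigma$ is at least $\eta\sin\theta\ge\eta/2$.

The boundary of $\Gamma\cup(-\Gamma)$ has length less than $24/\eta$. Cauchy's integral formula completes the proof. □

Let $\nu=\lceil\log N\rceil$, $k_0=\log L$ and $k_*=2k_0+2\nu+6$. Define

$$S_0=H,\qquad S_{k+1}=\frac{\gamma_k}2(S_k+S_k^{-1}),\qquad\gamma_k=\begin{cases}2^{-L/2^{k+1}},&k<k_0,\\1,&k\ge k_0.\end{cases}\tag{6.2}$$

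Note that $k_*=O(\log N+\log\log(\kappa/\varepsilon))$ and $k_*=O(L)$.

**Theorem 6.2.** *The iteration (6.2) is well defined, and $JS_k$ is $2^{-O(L)}$-accretive for $k\le k_*$. Partition $S=S_{k_*}$ as $M$. Then $I-S_{22}$ is $2^{-O(L)}$-accretive, and $X_*=(I-S_{22})^{-1}S_{21}$ satisfies*

$$|(X_*-X)_{ij}|\le2\varepsilon\xi^5\quad\text{for all }i,j.$$

*Proof.* Let $\varphi_0(z)=z$ and $\varphi_{k+1}=\gamma_k(\varphi_k+1/\varphi_k)/2$. These functions are odd, so it suffices to study them on $\Gamma$.

If $0\ne z\in\Sigma$, then $(z+1/z)/2$ lies in $\Sigma$. Its modulus is at most $\max(|z|,1/|z|)$, and its real part is at least $\cos\theta\ge1/N\ge2^{-\nu}$. By induction, $\varphi_k$ maps $\Gamma$ into $\Sigma$, and

$$\big|\log|\varphi_k|\big|\le\nu+\max(1,L/2^k)\quad\text{on }\Gamma.$$

By Lemma 6.1, $S_k=\varphi_k(H)$ is nonsingular and $\|S_k\|\le2^{O(L)}$.

For $k\ge k_0$ put $\psi_k=(\varphi_k-1)/(\varphi_k+1)$, so that $\psi_{k+1}=\psi_k^2$. Since $1/(4N)\le|\varphi_{k_0}|\le4N$ on $\Gamma$,

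$$|\psi_{k_0}|^2=1-\frac{4\operatorname{Re}\varphi_{k_0}}{|\varphi_{k_0}+1|^2}\le1-\frac{4|\varphi_{k_0}|}{N(1+|\varphi_{k_0}|)^2}\le1-\frac1{4N^2}.$$

As $2^{k_*-k_0}\ge64N^2L$, we get $|\psi_{k_*}|\le\exp(-8L)\le\eta^8$. Thus $|\varphi_{k_*}-1|\le4\eta^8$ on $\Gamma$, and Lemma 6.1 gives

$$\|S-\operatorname{sign}(H)\|\le32\eta^6.\tag{6.3}$$

For real $y$ and $y'=S_k^{-1}y$ we have $\langle JS_k^{-1}y,y\rangle=\langle JS_ky',y'\rangle$. Also $\langle JS_0y,y\rangle\ge\eta\|y\|^2$ and $\prod_k\gamma_k\ge\eta$. Induction in (6.2) therefore gives

$$\langle JS_ky,y\rangle\ge2^{-k}\eta^2\|y\|^2.$$

Together with the bound on $\|S_k\|$, this proves the claim on $JS_k$. The matrix $-S_{22}$ is a principal block of $JS$, so $\langle(I-S_{22})y,y\rangle\ge\|y\|^2$. This proves the claim on $I-S_{22}$ and shows that $\|(I-S_{22})^{-1}\|\le1$.

The Riccati equation for $\widetilde M$ reads $H\left[\begin{smallmatrix}I\\\widetilde X\end{smallmatrix}\right]=\left[\begin{smallmatrix}I\\\widetilde X\end{smallmatrix}\right](E+\Omega_1-C\widetilde X)$. By Lemma 2.1, the last factor has its eigenvalues in the open right half-plane. So $\operatorname{sign}(H)$ fixes these columns, and

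$$X_*-\widetilde X=(I-S_{22})^{-1}\begin{bmatrix}0&I\end{bmatrix}(S-\operatorname{sign}(H))\begin{bmatrix}I\\\widetilde X\end{bmatrix}.$$

By (6.3), (4.3) and Lemma 5.2, its entries have modulus at most $64N\xi^{-3}\eta^6\le\varepsilon\xi^5$. Lemma 5.2 also gives $0\le X_{ij}-\widetilde X_{ij}\le\varepsilon\xi^5$. □

## 7. Cost and working precision.

Algorithm 1 summarizes the method. No $N\times N$ array is formed in it.

```
function [P,Q] = ScaledNewton(Λ,U,V,κ,ε)
  choose L, Ω, H as in (6.1);  S = H;
  for k = 0 : k_* - 1
    S = γ_k * (S + inv(S)) / 2;
  end
  P = U_2 + inv(I - S_22) * S_21 * U_1;
  Q = V_1 + S_21' * inv(I - S_22)' * V_2;
  return P,Q
end function
```

Algorithm 1: Generators of the minimal solution

**Theorem 7.1.** *Let $M$ be an irreducible M-matrix of the form (1.2), singular or not. Let $\kappa$ be as in Section 2, and let $0<\varepsilon\le1/2$. One can compute $\hat P,\hat Q$, with error at most $\varepsilon$ from the generators (1.4), such that*

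$$\left|\frac{(\hat P\hat Q^T)_{ij}}{\delta_i+d_j}-X_{ij}\right|\le\varepsilon X_{ij}\quad\text{for all }i,j.\tag{7.1}$$

*The computation is deterministic and can be organized in either of two ways:*

1. *with $O\big(r^2N\log N\,(r+\log^2N)+N\log N\log\log(\kappa/\varepsilon)\big)$ ops;*
2. *for rational data as in Section 2, with $\widetilde O\big(r^2N(\log(1/\varepsilon)+r\log\kappa)\big)$ bit operations.*

*Proof.* By Theorem 6.2, the exact output of Algorithm 1 differs from $P,Q$ by at most $2N\kappa\varepsilon\xi^5\le\varepsilon\xi^4/2$. Allow a further error $\varepsilon\xi^4/2$ for rounding. The entries of $P,Q$ have modulus at most $2N\kappa/\xi$, so $\hat P\hat Q^T$ differs from $PQ^T$ by at most $5N^2\kappa\varepsilon\xi^3$. Since $\delta_i+d_j\ge2/\kappa$, the left side of (7.1) is at most $\varepsilon\xi^2\le\varepsilon X_{ij}$.

For the costs, put $\widetilde U=JU$. Every matrix $S$ commuting with $H=\Xi-\widetilde UV^T$ satisfies

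$$\Xi S-S\Xi=\begin{bmatrix}\widetilde U&-S\widetilde U\end{bmatrix}\begin{bmatrix}S^TV&V\end{bmatrix}^T.$$

So the data $\mathcal D(S)=(S\widetilde U,\,S^TV,\,Se)$ determine a triple $(G,W,g)$ of length $2r$ for $S$. Then $(JG,W,Jg)$ represents $JS$, and $(-G_2,W_2,e-S_{22}e)$ represents $I-S_{22}$. Given $\mathcal D(S_{k_*})$, the last two assignments of Algorithm 1 need one application of Lemma 4.2 and $O(r^2)$ products by $\mathcal C$.

*Part 1.* Compute $\chi=\det(zI-H)$ by Lemma 3.1, and the constants $\eta,\gamma_k$ by repeated squaring. Starting from $f_0=z$ and $h_0=1$, let

$$f_{k+1}=\gamma_k(f_k^2+h_k^2)\bmod\chi,\qquad h_{k+1}=2f_kh_k\bmod\chi.$$

By induction, $h_k(H)$ is nonsingular and $f_k(H)=S_kh_k(H)$. These steps cost $O(k_*N\log N)$ ops in total.

One modular inversion gives $f=f_{k_*}h_{k_*}^{-1}\bmod\chi$, and $S_{k_*}=f(H)$. Lemma 3.1, applied to $H$ and $H^T$ with $\Pi=fI$, gives $\mathcal D(S_{k_*})$. The final assignments cost $O(r^2N\log^3N)$ ops. Adding these costs proves part 1.

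*Part 2.* We update $\mathcal D(S_k)$ directly. The map $\mathcal D$ is linear, and $S_k^{-1}=(JS_k)^{-1}J$. Hence one step consists of inverting $JS_k$ and of $O(r^2)$ products by $\mathcal C$.

The nodes are fractions of $O(L)$-bit integers, and $\vartheta\le2^L$. By Theorem 6.2, part 2 of Lemma 4.2 applies to every exact $JS_k$, and to $I-S_{22}$, with $\beta=O(L)$. So there is a constant $C$, independent of $k$, with the following property. From $\mathcal D(S_k)$ with error $2^{-p-CL}$ we obtain $\mathcal D(S_{k+1})$ with error $2^{-p}$, in $\widetilde O(r^2N(p+L))$ bit operations. The final assignments likewise lose $O(L)$ bits.

It therefore suffices to start from $\mathcal D(H)$ with $O(k_*L)$ fractional bits. These data are obtained from (6.1) with $O(r^2N)$ rounded operations. The total cost is $k_*\cdot\widetilde O(r^2Nk_*L)$. Since $k_*=O(\log(NL))$ and $L=O(\log(1/\varepsilon)+r\log(N\kappa))$, this is the stated bound. □

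## 8. Lower bounds.

Both bounds already hold for rank one. The argument for $\varepsilon$ in part 2 is a degree argument of the kind known for square roots; compare [3].

**Proposition 8.1.** *Consider algorithms that achieve (7.1) for irreducible $M$ with $r=1$.*

1. *Let $m=n$, $b\ge4$, $\varepsilon=2^{-b}$ and $\kappa=N+2^b$. On some input the output has $\Omega(Nb)$ bits.*
2. *An algorithm using arithmetic operations, comparisons and arbitrary real constants needs $\Omega(\log\log(\kappa/\varepsilon))$ ops on some input with $N\le3$.*

*Proof.* For part 1, take $\Lambda=NI$, $U_1=V_1=e$, $U_2=(y_i)$ and $V_2=(1/y_i)$, where

$$y_i\in\{1+8\varepsilon l:\ l=0,\dots,2^{b-3}-1\}.$$

Then $M$ is diagonally similar to $NI-ee^T$, and $X=\operatorname{diag}(y_i)X^\circ$ for a fixed $X^\circ>0$. Distinct values of $y_i$ have ratio greater than $1+4\varepsilon\ge(1+\varepsilon)/(1-\varepsilon)$. Hence these $2^{n(b-3)}$ inputs require distinct outputs.

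For part 2, suppose that $T$ ops suffice, and let the input entries be polynomials of degree at most 2 in a parameter $t$. There are at most $3^T$ computation paths, and all computed quantities are rational functions of $t$ of degree $2^{O(T)}$. So any fixed rational expression in the output is, outside finitely many points, piecewise rational in $t$. It has at most $h$ pieces, of degree at most $h$, where $h=2^{O(T)}$.

*Dependence on $\varepsilon$.* Take $\Lambda=\operatorname{diag}(2-t,2)$, $U=(1-t,1)^T$ and $V=e$, with $t=s^2$ and $0\le s\le1/2$. These data are admissible for every $\kappa\ge2$, and $X=1/(1+s)$.

On an $s$-interval of length at least $1/(2h)$, we thus obtain a rational function $f/g$ with $|f(s^2)/g(s^2)-s|\le3\varepsilon$. Normalize $f(s^2)-sg(s^2)$ to have coefficient 1-norm one. Then $|g(s^2)|\le1$, so this polynomial has modulus at most $3\varepsilon$ on the interval. Lagrange interpolation at $2h+2$ equally spaced points gives $1\le\varepsilon(2h)^{O(h)}$. Hence $\log(1/\varepsilon)\le2^{O(T)}$.

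*Dependence on $\kappa$.* Let $\kappa$ be large, $n=1$, $m=2$, and

$$\Lambda=\operatorname{diag}(1,1,t),\quad U=(\tfrac12-t,1,1)^T,\quad V=(1,\tfrac12-t,t^2)^T,\quad2\kappa^{-1/2}\le t\le\tfrac14.$$

Since $V^T\Lambda^{-1}U=1-t$, the matrix $M$ is a nonsingular M-matrix. The number $\lambda=E-CX\in(0,1)$ is an eigenvalue of $JM$, which means that

$$\frac{2t-\lambda^2}{1-\lambda^2}=\frac{t^2}{t+\lambda}\in(0,t).$$

It follows that $t<\lambda^2<2t$. Equation (1.1) reads $(\Delta+\lambda I)X=U_2Q$ with $Q$ scalar. So the ratio of the two entries of $X$ is $(t+\lambda)/(1+\lambda)$, and the computed ratio is within a factor 6 of $\sqrt t$.

Remove from the range of $t$ all break points of the computed ratio and the moduli of all zeros and poles of its pieces. There remains an interval $(t_0R^{-2},t_0R^2)$ with $\log R\ge2^{-O(T)}\log\kappa$. If $R\ge2h$, then on $[t_0/R,t_0R]$ the computed ratio is within an absolute constant factor of a monomial with integer exponent. Comparison with $\sqrt t$ at the two endpoints gives $R=O(1)$. In all cases $R=O(h)$, whence $\log\kappa\le2^{O(T)}$. □

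## 9. Generalizations and future work.

Theorem 7.1 assumes irreducibility, which enters through Lemmas 5.1 and 5.2. We have not extended it to reducible nonsingular matrices, for which only Theorem 3.2 is proved here. We also do not claim that the dependence on $r$ or the logarithmic factors are optimal.

The results are complexity bounds, and we report no numerical experiments. The arithmetic counts refer to exact arithmetic. The bit count includes all rounding errors, but it uses a working precision larger than $L$ by a polylogarithmic factor. Whether a variant of Algorithm 1 is stable and competitive in standard double precision is left open.
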